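\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Convergence Proof for Newton-type Methods\\ with the Proximal Gradient Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shimmura and Suzuki that their hybrid linear quasi-Newton method converges superlinearly if and only if the Dennis--Mor\'e condition holds. Sufficiency follows from one inner product, which bounds the error after a step without inverting the Newton matrix. The same inner product gives their theorems on linear convergence and on the exact Newton method. Necessity, which they state without proof, depends on the BFGS formula, and we obtain it from the argument of Byrd and Nocedal. We also show that, under the assumptions of the theorem, both conditions are always satisfied.
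\end{abstract}

\section{Introduction}

Sparse estimators such as the lasso and the group lasso minimize a smooth loss plus a nonsmooth penalty. This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)+g(x),
\end{equation}
where $f:\R^n\to\R$ is twice continuously differentiable and $\mu$-strongly convex with $\mu>0$, and $g:\R^n\to(-\infty,\infty]$ is proper, closed and convex. The solution $x^*$ is the fixed point of the proximal gradient step for every step size $\nu>0$, so it can be computed by applying a Newton-type method to the fixed-point equation \citep{xiao}.

\citet{ss} analyzed this approach for arbitrary $\nu>0$ and introduced a variant in which a BFGS matrix $B$ replaces the Hessian of $f$. Their main theorem (their Theorem~3) says that a convergent sequence generated by this variant converges superlinearly if and only if the condition of \citet{dm} holds. Their proof of sufficiency has four stages. Sum and chain rules give a linear Newton approximation of the fixed-point residual. The symmetry of the generalized Jacobians of the proximal map \citep{stella} and a lemma on matrix products locate the eigenvalues of the exact Newton matrix. The inverse of that matrix is bounded uniformly. Finally, the quasi-Newton matrix is compared with the exact one.

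We replace these stages by a direct proof that a step $s$ from $x$ satisfies
\begin{equation}\label{eq:key}
\mu\|x+s-x^*\|\le\|(B-\nabla^2f(x^*))s\|+o(\|x-x^*\|)
\end{equation}
for every matrix $B$. Apart from the definitions of the derivatives, the proof uses only the monotonicity of $\partial g$, the strong convexity of $f$ and the Cauchy--Schwarz inequality.

The ingredients have a history. Dennis--Mor\'e theorems are known for methods that leave $\partial g$ unlinearized \citep{dontchev,lss}, and there an estimate like \eqref{eq:key} comes from the regularity of $\nabla f+\partial g$. Our observation is that the estimate survives, with the same constant $\mu$, when the proximal map is linearized as well. The inner product we take is a linear version of the one behind the error bound of \citet{pang}. It also occurs in the closest work we know, that of \citet{om}, who use it to symmetrize the Newton system of the normal map and who prove superlinear convergence of a trust region method with BFGS updates; see \citet{zom} for a line search version. \citet{gov} use strong monotonicity to bound the steps of a related Newton method. Quasi-Newton updates of the smooth part alone are also studied by \citet{sunhan} and \citet{mr}. Our treatment of the BFGS matrices is that of \citet{bn}, and it is written out to keep the paper self-contained.

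This paper contributes (1) a proof of sufficiency that needs no nonsmooth calculus, eigenvalue analysis or inverse bound, (2) equally short proofs of the other two convergence theorems of \citet{ss}, and (3) proofs of two statements that they leave unproved, namely necessity and the claim that the BFGS matrices satisfy the Dennis--Mor\'e condition.

Section~\ref{sec:background} fixes the notation and proves the basic inequality. Sections~\ref{sec:newton} and~\ref{sec:quasi} treat the Newton and quasi-Newton methods, with Theorems~\ref{thm:newton}--\ref{thm:main} numbered as in \citet{ss}. Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusions} concludes. The whole proof of the main theorem consists of Lemma~\ref{lem:basic}, Proposition~\ref{prop:key} and Appendix~\ref{app:main}, together with the standard facts \eqref{eq:mono} and \eqref{eq:det}, which we also derive.

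\section{Background}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, fix any $\nu>0$, and put $H:=\nabla^2f(x^*)$. Strong convexity gives $\langle u,\nabla^2f(x)u\rangle\ge\mu\|u\|^2$ for all $x$ and $u$. Continuity of $\nabla^2 f$ is also used throughout \citet{ss}; see their Section~2.5.

\subsection{Optimality Conditions}

Let $P(z):=\prox_{\nu g}(z)$ be the minimizer of $p\mapsto\nu g(p)+\frac12\|p-z\|^2$, and define
\[
F(x):=x-P(x-\nu\nabla f(x)),\qquad z^*:=x^*-\nu\nabla f(x^*).
\]
We have $p=P(z)$ if and only if $z-p\in\nu\partial g(p)$. Thus $F(x)=0$ means $0\in\nabla f(x)+\partial g(x)$, so $x^*$ is the only zero of $F$, and $P(z^*)=x^*$. The monotonicity of $\partial g$ reads
\begin{equation}\label{eq:firm}
\bigl\langle P(z')-P(z),\,(z'-z)-(P(z')-P(z))\bigr\rangle\ge0 .
\end{equation}
In particular, $P$ is $1$-Lipschitz.

\subsection{Linear Newton Approximations}

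Let $G:\R^n\to\R^n$, and let $\mathcal A$ assign a set of $n\times n$ matrices to each point. If $\mathcal A$ is a \emph{linear Newton approximation} (LNA) of $G$ at $\bar x$, then
\begin{equation}\label{eq:lna}
\sup_{A\in\mathcal A(x)}\|G(x)-G(\bar x)-A(x-\bar x)\|=o(\|x-\bar x\|)\qquad(x\to\bar x).
\end{equation}
For a \emph{strong} LNA, the right side is $O(\|x-\bar x\|^2)$. The full definition \citep[Definition~7.5.13]{fp} also asks for compact images and upper semicontinuity, but we need only \eqref{eq:lna}.

\subsection{B-subdifferential of the Proximal Map}

The \emph{B-subdifferential} $\partial_BP(z)$ consists of the limits of Jacobians of $P$ along sequences of points of differentiability that tend to $z$. At a point $z$ of differentiability, put $z'=z+th$ in \eqref{eq:firm}, divide by $t^2$ and let $t\to0$. The resulting inequality passes to limits of Jacobians, so for all $z$ and all $V\in\partial_BP(z)$,
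\begin{equation}\label{eq:mono}
\langle Vh,\,h-Vh\rangle\ge0\qquad(h\in\R^n).
\end{equation}
This well-known fact has the following consequence.

\begin{lemma}\label{lem:basic}
Let $V\in\partial_BP(z)$ and $m>0$, and let $A\in\R^{n\times n}$ satisfy $\langle u,Au\rangle\ge m\|u\|^2$ for all $u$. Then
\[
\nu m\|Vh\|\le\|h-(I-\nu A)Vh\|\qquad(h\in\R^n).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, $\nu m\|Vh\|^2\le\langle Vh,\,h-Vh+\nu AVh\rangle$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Linear Newton Method}\label{sec:newton}

\subsection{Procedure}

Both methods of \citet{ss} move from $x$ to $x+s$, where
\begin{equation}\label{eq:step}
\bigl(I-V(I-\nu B)\bigr)s=-F(x),\qquad V\in\partial_BP(x-\nu\nabla f(x)).
\end{equation}
They differ in the choice of $B$. Algorithm~\ref{alg:newton} takes $B=\nabla^2f(x)$, and $\partial F(x)$ denotes the set of coefficient matrices in \eqref{eq:step} for this choice. For either method we write $e^{(k)}:=x^{(k)}-x^*$. A run that reaches $x^*$ stops there.

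\begin{algorithm}[ht]
\caption{(Linear Newton Method) input: $x^{(1)}$}\label{alg:newton}
For $k=1,2,\ldots$, while $F(x^{(k)})\ne0$:
\begin{enumerate}
\item Obtain $s^{(k)}$ from \eqref{eq:step} with $x=x^{(k)}$, $B=\nabla^2f(x^{(k)})$ and any admissible $V$.
\item Set $x^{(k+1)}:=x^{(k)}+s^{(k)}$.
\end{enumerate}
\end{algorithm}

The next proposition shows that the steps exist. The main theorem does not depend on it, since there the sequence is given.

\begin{proposition}\label{prop:inverse}
Let $V\in\partial_BP(z)$ and $m>0$, and suppose that $\langle u,Bu\rangle\ge m\|u\|^2$ for all $u$. Then $W:=I-V(I-\nu B)$ is nonsingular, and $\|W^{-1}\|\le1+\|I-\nu B\|/(\nu m)$.
\end{proposition}

\begin{proof}
For $d\in\R^n$, put $h:=(I-\nu B)d$. Then $d=Wd+Vh$ and $h-(I-\nu B)Vh=(I-\nu B)Wd$. Lemma~\ref{lem:basic} gives $\|d\|\le\|Wd\|+\|I-\nu B\|\,\|Wd\|/(\nu m)$.
\end{proof}

\subsection{Convergence}

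\begin{theorem}\label{thm:newton}
If $\partial F$ is an LNA of $F$ at $x^*$, then Algorithm~\ref{alg:newton} converges superlinearly to $x^*$ from every $x^{(1)}$ close enough to $x^*$. If the LNA is strong, the convergence is quadratic.
\end{theorem}

\begin{proof}
A step with coefficient matrix $U\in\partial F(x)$ satisfies
\[
x+s-x^*=-U^{-1}\bigl(F(x)-F(x^*)-U(x-x^*)\bigr).
\]
By Proposition~\ref{prop:inverse} with $m=\mu$, the norm $\|U^{-1}\|$ is bounded for $x$ near $x^*$. The right side is therefore $o(\|x-x^*\|)$, or $O(\|x-x^*\|^2)$ in the strong case. On a small ball around $x^*$ each step at least halves the error, so the iterates stay in the ball and converge at the stated rate.
\end{proof}

\section{Hybrid Linear Quasi-Newton Method}\label{sec:quasi}

\subsection{Procedure}

Algorithm~\ref{alg:quasi} obtains $B$ from the BFGS formula
\begin{equation}\label{eq:bfgs}
B^+:=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.
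\end{equation}
The initial matrix is symmetric positive definite, which is the condition under which \citet[Section~4.1]{ss} guarantee that the method is well defined. It need not be close to $H$.

\begin{algorithm}[ht]
\caption{(Hybrid Linear Quasi-Newton Method) input: $x^{(1)}$, $B^{(1)}$}\label{alg:quasi}
For $k=1,2,\ldots$, while $F(x^{(k)})\ne0$:
\begin{enumerate}
\item Obtain $s^{(k)}$ from \eqref{eq:step} with $x=x^{(k)}$, $B=B^{(k)}$ and any admissible $V$.
\item Set $x^{(k+1)}:=x^{(k)}+s^{(k)}$ and $y^{(k)}:=\nabla f(x^{(k+1)})-\nabla f(x^{(k)})$.
\item Obtain $B^{(k+1)}$ by applying \eqref{eq:bfgs} to $B^{(k)},s^{(k)},y^{(k)}$.
\end{enumerate}
\end{algorithm}

Since $F(x)\ne0$ forces $s\ne0$, each step has $s^Ty\ge\mu\|s\|^2>0$. For symmetric positive definite $B$, multiplying out verifies the product form of \citet{bgg},
\[
B^+=JBJ^T,\qquad J:=I+\Bigl(\frac{y}{\sqrt{s^Ty}}-\frac{Bs}{\sqrt{s^TBs}}\Bigr)\frac{s^T}{\sqrt{s^TBs}} .
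\]
From $\det(I+uv^T)=1+v^Tu$ we get
\begin{equation}\label{eq:det}
\frac{\det B^+}{\det B}=(\det J)^2=\frac{s^Ty}{s^TBs}>0 .
\end{equation}
Hence all $B^{(k)}$ are symmetric positive definite, and all steps exist by Proposition~\ref{prop:inverse}.

\subsection{Convergence}

The results of this subsection rest on the following estimate for a single step.

\begin{proposition}\label{prop:key}
Let $\partial_BP$ be an LNA of $P$ at $z^*$. For every $B\in\R^{n\times n}$, every solution $s$ of \eqref{eq:step} satisfies
\[
\mu\|x+s-x^*\|\le\|(B-H)s\|+o(\|x-x^*\|)\qquad(x\to x^*),
\]
where the remainder is uniform in $V$, $B$ and $s$.
\end{proposition}

\begin{proof}
Put $e:=x-x^*$, $e^+:=e+s$ and $z:=x-\nu\nabla f(x)$. The remainders
\[
t:=\nabla f(x)-\nabla f(x^*)-He,\qquad r:=P(z)-P(z^*)-V(z-z^*)
\]
involve neither $B$ nor $s$. We have $t=o(\|e\|)$, so $z-z^*=(I-\nu H)e-\nu t=O(\|e\|)$, and \eqref{eq:lna} gives $r=o(\|e\|)$ uniformly in $V$.

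Equation \eqref{eq:step} says that $x+s=P(z)+V(I-\nu B)s$. Since $x^*=P(z^*)$, the vector $h:=z-z^*+(I-\nu B)s$ satisfies
\[
Vh=e^+-r,\qquad h=(I-\nu H)e^+-\nu(B-H)s-\nu t .
\]
Thus $e^+$ cancels from $h-(I-\nu H)Vh$, and Lemma~\ref{lem:basic} with $A=H$ gives
\[
\nu\mu\|e^+-r\|\le\|(I-\nu H)r-\nu t-\nu(B-H)s\| .
\]
Divide by $\nu$ and use the triangle inequality.
\end{proof}

Define the Dennis--Mor\'e quotient
\[
\delta_k:=\frac{\|(B^{(k)}-H)s^{(k)}\|}{\|s^{(k)}\|}.
\]
Because $\|s^{(k)}\|\le\|e^{(k)}\|+\|e^{(k+1)}\|$, Proposition~\ref{prop:key} yields
\begin{equation}\label{eq:ratio}
\frac{\|e^{(k+1)}\|}{\|e^{(k)}\|}\le\frac{\delta_k+\eta(x^{(k)})}{\mu-\delta_k}\qquad\text{whenever }\delta_k<\mu ,
\end{equation}
where the function $\eta$ depends only on $f$, $g$ and $\nu$, and $\eta(x)\to0$ as $x\to x^*$. This holds however the matrices $B^{(k)}$ are produced. Small quotients therefore give linear convergence (Appendix~\ref{app:linear}).

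\begin{theorem}\label{thm:linear}
Let $\partial_BP$ be an LNA of $P$ at $z^*$, let $0<\Delta<\mu/2$, and let $\Delta/(\mu-\Delta)<c<1$. There is an $\epsilon>0$ with the following property. If $\|e^{(1)}\|<\epsilon$ and $\|B^{(k)}-\nabla^2f(x^{(k)})\|<\Delta$ for all $k$, then Algorithm~\ref{alg:quasi} satisfies $\|e^{(k+1)}\|\le c\|e^{(k)}\|$ for all $k$. This remains true for any other rule for choosing the matrices $B^{(k)}\in\R^{n\times n}$.
\end{theorem}

The admissible range of $\Delta$ depends on neither the dimension nor $\nu$. We now state the main theorem, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\partial_BP$ be an LNA of $P$ at $z^*$, and let $\nabla^2f$ be Lipschitz continuous. Consider a run of Algorithm~\ref{alg:quasi} with $x^{(k)}\ne x^*$ for all $k$ and $x^{(k)}\to x^*$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] the convergence is superlinear, that is, $\|e^{(k+1)}\|/\|e^{(k)}\|\to0$;
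\item[\rm(b)] the Dennis--Mor\'e condition holds, that is, $\delta_k\to0$.
\end{enumerate}
\end{theorem}

The implication from (b) to (a), which is the one treated in \citet{ss}, can be read off from \eqref{eq:ratio}. It needs neither the BFGS formula nor the Lipschitz condition. The converse is false for general matrices (Section~\ref{sec:converse}), so any proof of it must use the update rule.

Shimmura and Suzuki also remark, without proof, that the BFGS matrices satisfy (b). The classical result to this effect assumes summable errors \citep{bn}, whereas Theorem~\ref{thm:main} assumes only convergence. Appendix~\ref{app:always} shows that convergence is enough. This supplement is not used in the preceding theorems.

\begin{theorem}\label{thm:always}
Under the assumptions of Theorem~\ref{thm:main}, both {\rm(a)} and {\rm(b)} hold.
\end{theorem}

\section{Examples}\label{sec:examples}

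\subsection{The Threshold $\mu/2$}

Let $n=1$, $f(x)=\mu x^2/2$, $g=0$ and $B^{(k)}=\mu/2$ for all $k$. Then $|B^{(k)}-f''|=\mu/2$ and $x^{(k+1)}=-x^{(k)}$. For general matrices, Theorem~\ref{thm:linear} therefore cannot be extended to any $\Delta>\mu/2$.

\subsection{Necessity Depends on the Update Rule}\label{sec:converse}

Let $n=2$, $\nu=1$, $f(x)=\|x\|^2/2$ and $g(x)=|x_2|$. Then $H=I$, $F(x)=x$, and $V=\operatorname{diag}(1,0)$ at every step. Take
\[
x^{(1)}=\begin{pmatrix}1\\0\end{pmatrix},\qquad B^{(k)}=\begin{pmatrix}1+1/k&1\\1&2\end{pmatrix}.
\]
These matrices are symmetric positive definite, and \eqref{eq:step} gives $x^{(k)}=(1/k!,0)^T$. The convergence is superlinear, yet $\delta_k\ge1$.

\subsection{Eigenvalues Do Not Bound the Inverse}

Keep $g$ and $\nu$ from the last example, and let $f(x)=\frac12\|x\|^2+\frac12(x_1+ax_2)^2$, so that $\mu=1$. The exact Newton matrix at $x^*=0$ is
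\[
U=\begin{pmatrix}2&a\\0&1\end{pmatrix},\qquad\|U^{-1}\|\ge|a|/2 .
\]
For large $a$, this violates the bound $\|U^{-1}\|\le\sqrt n/(\nu\mu)$ that \citet[Appendix~B]{ss} infer from the eigenvalues. Their route thus requires one more argument, such as compactness or Proposition~\ref{prop:inverse}. In Proposition~\ref{prop:key}, the size of $H$ enters only the remainder.

\section{Conclusions}\label{sec:conclusions}

We derived the local convergence theory of \citet{ss}, for every $\nu>0$, from the monotonicity inequality \eqref{eq:mono}. Applied directly to the error after a step, this inequality gives \eqref{eq:ratio}, from which linear convergence and the sufficiency of the Dennis--Mor\'e condition follow at once. The potential of Byrd and Nocedal supplies the converse, and it also shows that under the same assumptions every convergent run is superlinear.

All of these results are local or assume convergence. We have not addressed globalization or the inexact solution of the linear system \eqref{eq:step}.

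\appendix

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
Choose $\tau>0$ with $\Delta+2\tau\le c(\mu-\Delta-\tau)$. Choose $\epsilon>0$ such that $\eta(x)\le\tau$ and $\|\nabla^2f(x)-H\|\le\tau$ for $0<\|x-x^*\|<\epsilon$. Since $\langle u,B^{(k)}u\rangle\ge(\mu-\Delta)\|u\|^2$, the steps exist by Proposition~\ref{prop:inverse}. If $0<\|e^{(k)}\|<\epsilon$, then $\delta_k\le\Delta+\tau<\mu$, and \eqref{eq:ratio} gives $\|e^{(k+1)}\|\le c\|e^{(k)}\|<\epsilon$. The claim follows by induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The following lemma and its proof are, up to presentation, those of \citet{bn}.

\begin{lemma}\label{lem:bn}
If $\nabla^2f$ is Lipschitz continuous and an infinite run of Algorithm~\ref{alg:quasi} satisfies $\sum_k\|e^{(k)}\|^2<\infty$, then $\delta_k\to0$.
\end{lemma}

\begin{proof}
For vectors with $s^Tv>0$, write $v=qHs+w$ with $q:=s^Tv/s^THs$, so that $s^Tw=0$. With $b:=w^TH^{-1}w/s^THs\ge0$, we have
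\begin{equation}\label{eq:omega}
\omega(s,v):=\frac{v^TH^{-1}v}{s^Tv}-1-\log\frac{s^Tv}{s^THs}=\frac bq+(q-1-\log q),
\end{equation}
a sum of two nonnegative terms. Put $d:=\|v-Hs\|/\|s\|$. The quantity
\[
(q-1)^2+b=\frac{(v-Hs)^TH^{-1}(v-Hs)}{s^THs}
\]
lies between $d^2/\|H\|^2$ and $d^2/\mu^2$. Since $\omega\to0$ forces $q\to1$ and then $b\to0$, we obtain, uniformly in $(s,v)$,
\begin{equation}\label{eq:compare}
d\to0\ \text{ as }\ \omega\to0,\qquad\omega=O(d^2)\ \text{ as }\ d\to0 .
\end{equation}

Let $\psi(B):=\tr(H^{-1}B)-\log\det(H^{-1}B)$. This is positive for symmetric positive definite $B$, because $\lambda>\log\lambda$ for $\lambda>0$. By \eqref{eq:bfgs} and \eqref{eq:det}, $\psi(B^+)-\psi(B)=\omega(s,y)-\omega(s,Bs)$. Writing $\omega_k:=\omega(s^{(k)},B^{(k)}s^{(k)})$ and summing, we get
\begin{equation}\label{eq:sum}
\sum_{j\le k}\omega_j\le\psi(B^{(1)})+\sum_{j\le k}\omega(s^{(j)},y^{(j)}).
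\end{equation}
If $L$ is a Lipschitz constant of $\nabla^2f$, integration along the step gives
\begin{equation}\label{eq:secant}
\|y^{(j)}-Hs^{(j)}\|\le L\max\{\|e^{(j)}\|,\|e^{(j+1)}\|\}\,\|s^{(j)}\| .
\end{equation}
By \eqref{eq:compare} and \eqref{eq:secant}, the right side of \eqref{eq:sum} is bounded. Hence $\omega_k\to0$, and \eqref{eq:compare} gives $\delta_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (b) holds, the right side of \eqref{eq:ratio} tends to $0$, which gives (a). If (a) holds, then $\sum_k\|e^{(k)}\|^2<\infty$ by the ratio test, and Lemma~\ref{lem:bn} gives (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:always}}\label{app:always}

Using $\psi$ to control BFGS steps on average is an idea of \citet{bn}; see \citet{rn} for unit steps on smooth problems. Since Algorithm~\ref{alg:quasi} has no line search, we must also bound how much a poor step can increase the error.

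\begin{proof}
Put $\rho_k:=\|e^{(k+1)}\|/\|e^{(k)}\|$. Formulas \eqref{eq:omega}--\eqref{eq:secant} were derived without summability. As $e^{(k)}\to0$, they give $\omega(s^{(k)},y^{(k)})\to0$, and hence
\begin{equation}\label{eq:average}
\sum_{j\le k}\omega_j=o(k).
\end{equation}

We first bound $\rho_k$ for an arbitrary step, omitting the index. For $h:=(I-\nu B)s$, equation \eqref{eq:step} gives $Vh=s+F(x)$ and $h-Vh=-F(x)-\nu Bs$. By \eqref{eq:mono},
\[
\nu s^TBs\le\|F(x)\|\,(\|s\|+\nu\|Bs\|).
\]
Take $q$ and $b$ as in \eqref{eq:omega} for $v=Bs$, and let $a:=q+b/q$. Then $s^TBs\ge q\mu\|s\|^2$ and $\|Bs\|\le\|H\|\sqrt{q^2+b}\,\|s\|\le a\|H\|\,\|s\|$. Therefore
\[
\|s\|\le\frac{1+\nu a\|H\|}{\nu\mu q}\,\|F(x)\| .
\]
Now $(1+a)/q\le\exp(a)/q=\exp(1+\omega(s,Bs))$. Moreover, $\|F(x)\|=O(\|x-x^*\|)$, since $F$ is locally Lipschitz and vanishes at $x^*$. As $\rho_k\le1+\|s^{(k)}\|/\|e^{(k)}\|$, there is a constant $C\ge1$ such that
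\begin{equation}\label{eq:growth}
\rho_k\le C\exp(\omega_k)\qquad\text{for all }k .
\end{equation}

By \eqref{eq:compare}, there is a $\tau>0$ such that $\omega_k\le\tau$ implies $\delta_k\le\mu/4$. For large $k$ with $\omega_k\le\tau$, inequality \eqref{eq:ratio} then gives $\rho_k\le1/2$. If $\omega_k>\tau$, inequality \eqref{eq:growth} gives $\log(2\rho_k)\le K\omega_k$ with $K:=1+\log(2C)/\tau$. In both cases,
\[
\log\rho_k\le-\log2+K\omega_k\qquad\text{for all large }k .
\]
Summing and using \eqref{eq:average}, we find $\log\|e^{(k+1)}\|\le-k\log2+o(k)$. Thus $\sum_k\|e^{(k)}\|^2<\infty$. Lemma~\ref{lem:bn} gives (b), and Theorem~\ref{thm:main} gives (a).
\end{proof}

\end{document}
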